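# The Critical Task Length in Multi-task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Brunskill and Li showed that an agent facing tasks drawn from a few unknown, separated MDPs of bounded diameter can pay a one-time cost and then solve each further task cheaply. Their tasks must last more than $SA$ steps, where $S$ and $A$ are the numbers of states and actions. We determine how far this requirement can be relaxed while keeping the one-time cost linear in $SA$: the factor $A$ can be removed, and the factor $S$ cannot. For tasks of length $H\ll S$, we construct two MDPs of polylogarithmic diameter that force $\tilde\Omega(SA(S/H)^{1/5})$ mistakes before any transfer occurs. A second example, with at most two successors per action, forces $\tilde\Omega((SA)^2/H^3)$. Conversely, we give a polynomial-time algorithm whose one-time cost is linear in $SA$ as soon as $H$ is linear in $S$, up to factors depending on the other parameters.

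## 1 INTRODUCTION

A lifelong learner can often obtain more tasks, but it can rarely make them longer. A tutoring system meets many students and has little time with each. It therefore matters whether many short tasks can do the work of a few long ones.

Brunskill and Li [2013] gave the first sample-complexity guarantee for tasks drawn from an unknown finite set of MDPs. Their bound is the sum of a one-time cost, which we call the *burn-in*, and a small cost per task. They require tasks of length $\tilde\Omega(DSA/\Gamma^2)$, where $D$ is the diameter and $\Gamma$ the gap between models. One task is then long enough to try every action in every state, so tasks can be clustered by comparing complete model estimates. But the requirement grows with the very quantity that transfer is meant to remove.

We show that the shortest task length that permits a burn-in linear in $SA$ is $S$, up to logarithms and polynomial factors in the other parameters. Below this length, two MDPs can hide each other's structure, so that the agent earns nothing for far more than $SA$ steps. For large $A$, the burn-in becomes at least quadratic in $A$. Above this length a linear burn-in is attainable, even though each task may try a vanishing fraction of the actions. The algorithm needs no resets, no mixing assumption and no bound on the number of next states.

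## 2 PRELIMINARIES

We consider finite MDPs with $S$ states, $A\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma$. For a function $f$ on states, write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. For a pair $z=(s,a)$, the vector $\theta(z)\in\mathbb R^{S+1}$ lists its transition probabilities and mean reward. The norm $\|\cdot\|$ is Euclidean.

An MDP has diameter at most $D$ if, for each state $g$, some stationary deterministic policy reaches $g$ from every state in at most $D$ expected steps [Jaksch et al., 2010].

The agent faces $T$ tasks of $H$ steps each. Each task is an MDP from an unknown finite set $\mathcal M$, and its identity is never revealed. Within a task, we view the algorithm as a nonstationary policy that would keep running if the task went on. A step is a *mistake* if the value of this policy, given the history, is more than $\epsilon$ below the optimal value of the current state. A bound on the number of mistakes that holds with probability $1-\delta$ is a sample-complexity bound. We take $\epsilon\le1$.

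The parameters $C,D,\Gamma,p_{\min}$ are defined in Section 4. The letter $\kappa$ denotes a fixed polynomial in
$$C,\quad D,\quad 1/\Gamma,\quad 1/p_{\min},\quad 1/\epsilon,\quad 1/(1-\gamma),\quad \log(SA/\delta).$$
An algorithm has *linear burn-in* if its sample complexity is at most $\kappa(SA+T\log 2T)$.

## 3 MULTI-TASK RL WITH SHORT TASKS

Like the algorithm of Brunskill and Li, ours first learns the models and then uses them to identify each new task. The difficulty is in the first phase. A short task cannot learn to navigate on its own. Pooling visit counts across tasks is unsafe, because a state that is common in one MDP may be the unexplored exit of another.

### 3.1 PHASE ONE

Phase one uses a subroutine, Walk, that runs for the first $H_0\le H$ steps of a task. Walk receives a list of *requested* pairs and tries to play each of them $n$ times. A completed request in task $t$ gives an empirical estimate $\hat\theta_t(z)$. A state is *served* in a task if all its requests are completed. We will show that every state is served in almost every task.

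Split the actions into $\lceil A/A_0\rceil$ groups of size at most $A_0$. Each state has a pointer that moves through these groups, and it has no current group once the pointer runs out. The algorithm also grows a set $F$ of pairs that distinguish the MDPs.

The $T_1$ tasks of phase one are divided into *windows* of $b$ consecutive tasks. A window is *complete for $s$* if, in each of its tasks, $s$ and all states occurring in $F$ are served. For two tasks $t,t'$, put $\Delta_z=\|\hat\theta_t(z)-\hat\theta_{t'}(z)\|$ and $\Delta_F=\max_{z\in F}\Delta_z$, with $\Delta_\emptyset=0$.

**Algorithm 1: Multi-task learner**

1. Set $F=\emptyset$ and put every pointer at the first group.
2. For each window:
   - In each task, run Walk, requesting $F$ and the current group at every state. If $H>H_0$, finish the task with a fresh copy of Delayed Q-learning [Strehl et al., 2006].
   - Look for a state $s$ for which the window is complete, a pair $z$ in its current group, and two tasks of the window with $\Delta_F\le0.5\Gamma$ and $\Delta_z>0.9\Gamma$.
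   - If these exist and $|F|<C^2$, add one such $z$ to $F$ and reset all pointers. Otherwise, advance the pointer of each state for which the window is complete.
3. Take the tasks run with the final $F$ in which all states of $F$ were served. Cluster two of them together when $\Delta_F\le0.2\Gamma$.
4. For each cluster $i$ and pair $z$, let $\hat\theta_i(z)$ be the estimate from one completed request for $z$ in that cluster.
5. Run phase two on all remaining tasks.

### 3.2 PHASE TWO

For each estimated model $i$ and state $g$, make $g$ absorbing, give reward 1 at $g$ and 0 elsewhere, and use discount $\gamma_0=1-1/(8D)$. Let $\hat\pi_{i,g}$ be an optimal policy of the resulting MDP.

In a new task, all models start as candidates. While two candidates $i,j$ remain, choose $z=(g,a)$ with $\|\hat\theta_i(z)-\hat\theta_j(z)\|>0.9\Gamma$. Follow $\hat\pi_{i,g}$, playing $a$ at $g$, until $z$ has been played $n'$ times or $48Dn'$ steps have passed. If $n'$ samples were obtained and their mean is within $\Gamma/2$ of $\hat\theta_i(z)$, eliminate $j$. Otherwise eliminate $i$. When one model remains, follow its optimal policy.

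### 3.3 THE WALK AND ITS PARAMETERS

Walk gives each state a height and seeks actions that lead downhill. When it repeatedly fails to find one, the state rises. Heights are reset in every task. The only information Walk carries between tasks is a distribution $q_s$ over actions at each state, which is initially uniform.

**Algorithm 2: Walk**

1. For every $s$, set $U(s)=1$, $x(s)=1/H_0$ and $G(s,\cdot)=0$. No state holds an action. At all times, the *height* of $s$ is $W(s)=\lfloor15D\ln U(s)\rfloor$.
2. For $H_0$ steps, at the current state $s$:
   - If a request at $s$ is incomplete, play it and go to the next step.
   - If $s$ holds no action, *draw* one from $\bar q_s=\frac12q_s+\frac1{2A}$ and hold it. The *stake* of this draw is the current $x(s)$.
   - Play the held action $a$. Its plays are divided into *batches* of $m$. The *score* of a batch is the mean of $W(s')-W(s)$ over its next states $s'$, using the heights at the batch's first step.
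   - If the first batch ends with score above $-3$, the draw is *rejected*. Release $a$, add $x(s)$ to $U(s)$, and set $x(s)\leftarrow\min\{1,(1+1/k)x(s)\}$.
   - If the first batch ends with score at most $-3$, the draw is *accepted*. Add $x(s)$ to $G(s,a)$ and set $x(s)\leftarrow1/H_0$.
   - If a later batch ends with score above $-2$, release $a$.
3. A draw of $a$ at $s$ whose first batch never ended is *unfinished*. Add its stake to $G(s,a)$.
4. For every $s$, replace $q_s$ by the normalization of $q_s+G(s,\cdot)/A$.

For an integer $\iota$ and a sufficiently large absolute constant $c_1$, the parameters are
$$L=15D\iota,\quad m=2L^2\iota,\quad b=\lceil\iota/p_{\min}\rceil,\quad \rho=\frac1{2C^4b},\quad k=\frac{4000\,CDmL^2}{\rho},$$
$$n=\Big\lceil c_1\iota\Big(\frac1{\Gamma^2}+D^4+\frac1{\epsilon^2(1-\gamma)^6}\Big)\Big\rceil,\quad n'=\Big\lceil\frac{c_1}{\Gamma^2}\ln\frac{4CT}\delta\Big\rceil,\quad \kappa_0=240\,kmnC^2L^2\iota^2,$$
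$$H_0=\min\{H,\kappa_0SA\},\quad A_0=\Big\lfloor\frac{H_0}{32LnS}\Big\rfloor,\quad J=1+\Big\lceil\frac{\kappa_0SA}{H_0}\Big\rceil,\quad T_1=2C^2bJ.$$

We require $H\ge\kappa_0S$. Then
$$H_0\ge\kappa_0S,\qquad \kappa_0SA\le T_1H_0\le6C^2b\kappa_0SA,\qquad J-1\ge\lceil A/A_0\rceil.\tag{1}$$
By (1), we can fix $\iota$, logarithmic in $SA/\delta$ and the other parameters, so that $e^\iota\ge100\,CS^2AT_1H_0/\delta$.

Since $U\le H_0+1\le e^\iota$, heights lie in $\{0,\dots,L\}$. Since $A_0\ge C^2$, requests use at most $2nSA_0\le H_0/(16L)$ steps of a task.

## 4 ANALYSIS

We keep the first four assumptions of Brunskill and Li.

1. Tasks are drawn independently, and each MDP in $\mathcal M$ has probability at least a known $p_{\min}$.
2. $|\mathcal M|\le C$ for a known integer $C$.
3. Any two MDPs $i,j$ in $\mathcal M$ have $\|\theta_i(z)-\theta_j(z)\|>\Gamma$ at some pair $z$, for a known $\Gamma\le1$.
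4. Every MDP in $\mathcal M$ has diameter at most a known integer $D$.

Their fifth assumption is $H=\Omega(DSA\,\Gamma^{-2}\log(T/\delta))$. Our two theorems show how far it can be weakened.

**Theorem 1.** *There is a polynomial $\kappa$ such that, if $H\ge\kappa S$, then with probability at least $1-\delta$ Algorithm 1 makes at most*
$$\kappa SA+O\Big(T\,\frac{CD}{\Gamma^2}\log\frac{4CT}\delta\Big)$$
*mistakes.*

For the lower bound, set
$$K=\lceil2\log_2(SA)\rceil+5,\qquad d_0=\lceil\log_2S\rceil+2,\qquad \lambda=\frac S{KH}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $C=2$, $p_{\min}=1/2$, $\Gamma=\epsilon=1$, $D=(K+3)d_0$ and $\gamma=1-1/(2D)$. Suppose that $10D\le H\le cS/K$. For every algorithm there is a set $\mathcal M$ satisfying Assumptions 1–4 on which, with probability at least $1/2$, the first $\lfloor H/2\rfloor$ steps of each of the first $T$ tasks are all mistakes. This holds*

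*(a) for $T=\lfloor cA\lambda^{6/5}\rfloor$;*

*(b) for $T=\lfloor c(A\lambda/H)^2\rfloor$, with at most two next states for every pair.*

For constant $\delta$, every $\kappa$ is polylogarithmic in $SA$ on these examples. Let $H=S^\alpha$ for a fixed $\alpha>0$, and let $A$ be at most polynomial in $S$. If $\alpha<1$, part (a) gives $\Omega(TH)=\tilde\Omega(SA(S/H)^{1/5})$ mistakes, which exceeds both $SA$ and $T$ by a power of $S$. **Linear burn-in is therefore impossible for $\alpha<1$, and attainable at $H=\kappa S$.**

The burn-in of Brunskill and Li has an extra factor $N$, the largest number of next states. Part (b) has $N=2$ and gives $\tilde\Omega((SA)^2/H^3)$ mistakes whenever its $T$ is positive. So no algorithm attains even their weaker bound when $H=S^\alpha$ is polynomially below $\min\{S,(SA)^{1/3}\}$. Part (b) also shows that the dependence on $A$ drops from at least quadratic to linear as $H$ crosses $S$, up to polylogarithmic factors.

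We prove Theorem 1 here and Theorem 2 in Section 5. Lemmas 1–7 exclude at most $8CS^2AT_1H_0$ events in total, each of probability at most $2e^{-\iota}$. They therefore hold together with probability at least $1-\delta/4$, and we state them on that event. Except in Lemma 1(ii), we condition on the sequence of task identities.

The *drift* of $(s,a)$ at a given step is $d(s,a)=PW(s,a)-W(s)$, computed in the current MDP. Heights never fall within a task. Hence $d(s,a)$ is nondecreasing while $W(s)$ is constant, and in particular while $s$ holds an action.

**Lemma 1.** *(i) The score of each completed batch differs by less than $1/2$ from the drift at its first step. (ii) Each window contains every MDP. (iii) Each completed request has $\ell_2$ error at most $\Gamma/20$.*

*Proof.* Extend incomplete batches and requests with independent samples, so that we never condition on completion. Hoeffding's inequality bounds the failure probability of a batch by $2e^{-m/(2L^2)}=2e^{-\iota}$. A window misses a given MDP with probability at most $e^{-bp_{\min}}\le e^{-\iota}$. Part (iii) follows from Fact 1 in the appendix, applied to each task and pair. □

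Thus an accepted action has drift below $-2.5$ when drawn. An action released after a later batch has drift above $-2.5$ for as long as $W(s)$ remains unchanged.

An accepted action can go bad because its successors rise, and the rises depend on the draws. The next lemma shows that this causes few repeated searches, regardless of $A$.

**Lemma 2.** *Each task has at most $4SL\iota$ accepted draws.*

*Proof.* Condition on the earlier tasks, which fixes every $\bar q_s$. For each state $s$ and height $\ell$, sample in advance $H_0$ independent *items* $(a,y_1,\dots,y_m)$, with $a\sim\bar q_s$ and the $y_i$ independent from $P(\cdot|s,a)$. The $j$th draw at $s$ at height $\ell$ takes its action and first batch from the $j$th item.

Fix a nondecreasing sequence of height tables $W_1\le\dots\le W_{H_0}$. Call an item of the list $(s,\ell)$ *alive at step $h$* if
$$\frac1m\sum_iW_h(y_i)\le\ell-3\qquad\text{and}\qquad PW_h(s,a)<\ell-2.5.$$
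An item is alive on an initial segment of steps, whose length we call its lifetime. Lifetimes are i.i.d. within a list and independent across lists.

Let $R$ count, over all lists, the items whose lifetime strictly exceeds all earlier lifetimes in their list. Fact 3 gives $\mathbb E\,2^R\le(H_0+1)^{S(L+1)}$. A sequence of tables is determined by the number of steps with $W_h(s)\ge\ell$, for each $s$ and $\ell\ge1$. So there are at most $(H_0+1)^{SL}$ sequences. By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ every sequence has
$$R\le S(2L+1)\log_2(H_0+1)+\iota\log_2e\le4SL\iota.$$

Apply this to the sequence that actually occurs. An accepted item is alive at the step when it is drawn. Each earlier item of its list was either rejected, which violates the first condition, or released later, which violates the second. None of them is still alive, so every accepted item is counted by $R$. □

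Let $U_t$ and $G_t$ be the final tables of task $t$.

**Lemma 3.** *In each task, $\sum_sU_t(s)\ge H_0/(16mL)$.*

*Proof.* Let $s_h$ be the state at step $h$, let $W_h$ be the heights at that step, and let $d_h$ be the drift of the pair played. Heights start at zero and increase by at most $SL$ in total. Telescoping $W_h(s_h)$ gives
$$\sum_h\big(W_h(s_{h+1})-W_h(s_h)\big)\ge-SL.$$
By Azuma's inequality, $\sum_hd_h\ge-SL-L\sqrt{H_0\iota}\ge-H_0/4$.

Let $N'$ be the number of steps with $d_h>-1$. Since $d_h\le L$, we have $\sum_hd_h\le-H_0+2LN'$, and so $N'\ge3H_0/(8L)$.

If a draw has at least three batches, its next-to-last batch had score at most $-2$. The drift was then below $-1.5$ at the start of that batch, and hence throughout all earlier batches. So each draw contributes at most $2m$ steps to $N'$. Requests contribute at most $H_0/(16L)$. There are therefore at least $H_0/(8mL)$ draws.

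By Lemma 2, stakes are set to $1/H_0$ at most $5SL\iota$ times, and at most $5SL\iota$ draws are not rejected. A stake reaches 1 after $2k\iota$ consecutive rejections. Thus all but $15kSL\iota^2\le H_0/(16mL)$ draws are rejected with stake 1. Each of these adds 1 to $\sum_sU(s)$. □

Let $\bar U=\max_s\sum_{t\le T_1}U_t(s)$. Let $M_t(s,a)$ be the total stake of the draws at $s$ in task $t$ made while $d(s,a)\le-4$, whichever action was drawn. The next lemma is where transfer takes place.

**Lemma 4.** *For every pair, $\sum_tM_t(s,a)\le6L\,(A\iota+T_1+\bar U/k)$.*

*Proof.* Write $q_t,\bar q_t$ for the distributions at $s$ in task $t$. Put
$$g_t=\sum_{a'}G_t(s,a'),\qquad y_t=\frac{G_t(s,a)}{2A\bar q_t(a)}.$$

A stake is at most $1/H_0$ plus $1/k$ times the stakes rejected at $s$ since the last reset. For different non-rejected draws, these sets of rejections are disjoint. Hence $g_t\le1+U_t(s)/k$.

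By the remark after Lemma 1, action $a$ is accepted at most once at each height of $s$. At most one draw at $s$ is unfinished. Since $2A\bar q_t(a)\ge\max\{1,Aq_t(a)\}$, it follows that $y_t\le L+2$ and
$$\ln\frac{q_{t+1}(a)}{q_t(a)}\ge\ln(1+y_t)-\ln\Big(1+\frac{g_t}A\Big)\ge\frac{y_t}{L+3}-\frac{g_t}A.$$
Summing over $t$ and using $q_1(a)=1/A$ gives
$$A\sum_ty_t\le(L+3)\big(A\ln A+T_1+\bar U/k\big).\tag{2}$$

For a draw at $s$ with stake $x$, define
$$X=\frac{x\,\mathbf 1\{d(s,a)\le-4\}\,\mathbf 1\{a\text{ is drawn}\}}{2A\bar q_t(a)}\in[0,1].$$
The conditional means of these variables sum to $\sum_tM_t(s,a)/(2A)$. An action with drift at most $-4$ is never rejected, so the variables themselves sum to at most $\sum_ty_t$. Fact 2 gives $\sum_tM_t(s,a)\le4A(\sum_ty_t+\iota)$. Now apply (2) and $L\ge15$. □

**Lemma 5.** *Every state is served in all but $\rho T_1$ tasks of phase one.*

*Proof.* Let $E=T_1+\max_{s,a}\sum_tM_t(s,a)$. We first show that for every set $I$ of phase-one tasks and all states $s,g$,
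$$\sum_{t\in I}U_t(s)\le2\sum_{t\in I}U_t(g)+2CDE.\tag{3}$$

Fix an MDP and a policy $\pi$ that reaches $g$ in it within $D$ expected steps. Consider a task $t$ of this MDP, a state $s\ne g$, and $a=\pi(s)$. Take the last rejected draw at $s$ that was made while $d(s,a)>-4$. At that draw, Jensen's inequality gives
$$15D\ln U(s)<5+PW(s,a)\le5+15D\ln\big(PU(s,a)\big).$$
The rejection adds at most 1 to $U(s)$, and later rejections add at most $M_t(s,a)$. Since $U\le U_t$ and $e^{1/(3D)}\le1+1/(2D)$,
$$U_t(s)\le\Big(1+\frac1{2D}\Big)PU_t(s,a)+1+M_t(s,a).$$
This inequality also holds if there is no such draw.

Let $u$ be the sum of $U_t$ over the tasks of this MDP in $I$, and let $u^*=\max u$. For $s\ne g$ we get
$$u(s)\le Pu(s,\pi(s))+\frac{u^*}{2D}+E.$$
Following $\pi$ until it hits $g$ gives $u^*\le u(g)+u^*/2+DE$. Rearranging and summing over the MDPs proves (3).

Next we bound $E$. Each rejection takes $m$ steps, so $\sum_sU_t(s)\le S+H_0/m\le H_0$. Some state $g$ therefore has $\sum_tU_t(g)\le T_1H_0/S$, and (3) gives $\bar U\le2T_1H_0/S+2CDE$. By Lemma 4, $E\le7L(A\iota+T_1+\bar U/k)$. Using $k\ge28LCD$ and then (1),
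$$E\le14L\Big(A\iota+T_1+\frac{2T_1H_0}{Sk}\Big)\le\frac{56LT_1H_0}{Sk}.$$

Finally, fix any state $g$, and let $I$ be the set of tasks in which $g$ is not served. Requests precede draws, so $U_t(g)=1$ for $t\in I$. Sum (3) over $s$ and apply Lemma 3:
$$\frac{|I|H_0}{16mL}\le2S|I|+\frac{112\,CDLT_1H_0}k.$$
Since $H_0\ge64mLS$, this gives $|I|\le3584\,CDmL^2T_1/k\le\rho T_1$. □

**Lemma 6.** *The clusters of Algorithm 1 correspond exactly to the MDPs in $\mathcal M$. Each cluster contains a completed request for every pair.*

*Proof.* Estimated distances are within $0.1\Gamma$ of the true ones. When $F$ grows, the true distance on $F$ between two MDPs rises from at most $0.6\Gamma$ to more than $0.8\Gamma$. This happens at most once for any two MDPs, so $|F|\le\binom C2<C^2$ throughout.

There are $2C^2J$ windows, so some value of $F$ is used in at least $2J$ consecutive windows. Fix $s$. By Lemma 5, at most $(|F|+1)\rho T_1\le J$ of these windows are not complete for $s$. Among the first $2J-1$ of them, at least $J-1\ge\lceil A/A_0\rceil$ therefore advance the pointer of $s$. All pointers run out, and this $F$ is final.

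Each pair $z$ was thus in the current group during a complete window that did not change $F$. That window contains every MDP. Given two MDPs, choose $z$ by Assumption 3. Their tasks in this window have $\Delta_z>0.9\Gamma$, so they must have $\Delta_F>0.5\Gamma$. The true distance between the two MDPs on $F$ then exceeds $0.4\Gamma$.

Consequently, tasks of different MDPs have $\Delta_F>0.3\Gamma$, while tasks of the same MDP have $\Delta_F\le0.1\Gamma$. Both claims follow. □

**Lemma 7.** *In MDP $i$, the optimal policy of estimated model $i$ is $\epsilon$-optimal. Moreover, from any state, $\hat\pi_{i,g}$ reaches $g$ in fewer than $8D$ steps with probability at least $1/3$.*

*Proof.* We use a standard argument [Singh and Yee, 1994]. Suppose that at every pair the empirical mean of $r+\gamma V^*(s')$ is within $\xi$ of its expectation. By contraction, $\|\hat Q^*-Q^*\|_\infty\le\xi/(1-\gamma)$. Each greedy action then loses at most $2\xi/(1-\gamma)$, so the greedy policy is $2\xi/(1-\gamma)^2$-optimal.

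The function $V^*$ does not depend on the data. Hoeffding's inequality, applied to every task and pair, therefore gives $\xi\le\epsilon(1-\gamma)^2/2$ whichever requests are selected.

The same argument, applied to each of the $S$ navigation problems, makes $\hat\pi_{i,g}$ $D$-optimal for its problem. A policy with hitting time $\tau$ has value $8D\,\mathbb E\gamma_0^\tau$ there. The optimal value is at least $7D$, because $\gamma_0^\tau\ge1-\tau/(8D)$. So $\hat\pi_{i,g}$ has $\mathbb E\gamma_0^\tau\ge3/4$, and $\Pr(\tau<8D)\ge3/4-e^{-1}>1/3$. □

*Proof of Theorem 1.* By (1), the walks take at most $6C^2b\kappa_0SA$ steps in total. If $H>H_0$, phase one has only $T_1=4C^2b$ tasks. With probability $1-\delta'$, Delayed Q-learning makes at most
$$SA\,\epsilon^{-4}(1-\gamma)^{-8}\,\mathrm{polylog}\big(SA/(\delta'\epsilon(1-\gamma))\big)$$
mistakes in any MDP [Strehl et al., 2006]. Taking $\delta'=\delta/(4T_1)$ bounds the mistakes of phase one by $\kappa SA$.

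Consider a comparison of $i$ with $j$ in phase two. By Fact 1, except with probability $\delta/(4CT)$, a completed sample mean is within $\Gamma/20$ of the truth. It is then within $0.1\Gamma$ of the correct model's estimate. So $j$ is not eliminated if it is correct.

If $i$ is correct, each block of $8D$ steps plays $z$ with conditional probability at least $1/3$. By Chernoff's bound, $6n'$ blocks give fewer than $n'$ samples with probability at most $e^{-n'/4}\le\delta/(4CT)$. Otherwise $i$ passes the test.

With probability at least $1-\delta/2$, the correct model therefore survives in every task. The comparisons take at most $48CDn'$ steps per task, and by Lemma 7 no later step is a mistake. The failure probabilities sum to at most $\delta$. □

## 5 HARD EXAMPLES

Both parts of Theorem 2 use one lock. The two MDPs are indexed by a sign $\chi=\pm1$. Put $A'=\lfloor A/2\rfloor\ge A/3$. Name the actions $(i,\sigma)$, with $i\in\{1,\dots,A'\}$ and $\sigma=\pm1$; a leftover action copies another. In a binary tree, $\sigma$ selects the child.

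### 5.1 THE LOCK

A *room* is a set of states with an entrance. Every policy leaves a room within $d_0$ steps, and leaving produces a bit $\pm1$. We arrange one or more rooms in a cycle, so that leaving a room leads to the entrance of the next. We use at most $3S/(7K)$ states for the rooms.

Take $K$ identical copies of this cycle, indexed by a counter in $\{0,\dots,K-1\}$. The bit $+1$ increments the counter, and the bit $-1$ resets it to zero. When the counter would reach $K$, the agent moves to a goal state $s^\star$. Tasks start at the first entrance with counter zero.

At $s^\star$, one action stays and earns reward 1. All other rewards are zero. The other actions at $s^\star$ lead to the root of a balanced binary tree on all remaining states. This tree has at least as many nodes as the copies of the rooms have states. Its free child slots can therefore lead to all of those states.

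**Lemma 8.** *Suppose that an agent who knows the MDP can force the bit $+1$ from every entrance. Then both MDPs have diameter at most $D$. Suppose also that an algorithm enters $s^\star$ in the first $T$ tasks with probability at most $1/8$. Then the conclusion of Theorem 2 about mistakes holds for this $T$.*

*Proof.* From any state, $2d_0$ steps suffice to reach an entrance or $s^\star$. A further $Kd_0$ steps reach $s^\star$, and $d_0$ more reach any target. This proves the diameter bound. It also gives $V^*\ge2D\gamma^D\ge D$ at every state.

Let $p$ be the conditional probability of entering $s^\star$ in the first $T$ tasks, given the history and the task identities so far. By Doob's maximal inequality, with probability at least $1/2$ we have $p\le1/4$ at all times. At each step $h\le H/2$ of these tasks, the algorithm's value is then at most
$$2D\big(\tfrac14+\gamma^{H/2}\big)\le2D\big(\tfrac14+e^{-5/2}\big)<\tfrac23D.$$
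The loss exceeds $D/3>\epsilon$. □

In both examples below, some pair produces opposite bits deterministically in the two MDPs. Their distance at that pair is $\sqrt2>\Gamma$, so Assumption 3 holds.

We choose the rooms at random and bound the overall probability of entering $s^\star$ by $1/8$. Some fixed choice then satisfies Lemma 8. In both cases $TH\le(SA)^2$. If all bits were independent fair coins, the probability of entering $s^\star$ would therefore be at most
$$TH\,2^{-K}\le1/32.\tag{4}$$

### 5.2 SPARSE TRANSITIONS

*Proof of Theorem 2(b).* Use $H$ rooms, each a balanced binary tree with $\nu=\lfloor\lambda/7\rfloor$ leaves. In each room, independently choose a uniform leaf and a uniform index $i$. At that leaf, action $(i,\sigma)$ produces the bit $\chi\sigma$; call such a play a *hit*. Every other play at a leaf produces a fair coin. An informed agent can force $+1$, and each pair has at most two next states.

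The first hit of a task produces a fair bit, because the task's sign is uniform and has affected nothing so far. Until some task has a second hit, the process thus has the same law as one in which all bits are fair.

In the all-fair process, the transcript is independent of the hidden choices. A task passes through each room at most once. So the probability that some task has two hits is at most $T\binom H2/(\nu A')^2$, which is at most $1/16$ for small $c$. Adding (4) gives less than $1/8$. □

### 5.3 DENSE TRANSITIONS

The second example hides the informative states inside a large pool. An uninformed agent reaches them only by chance, and seldom twice in one task.

*Proof of Theorem 2(a).* Put
$$\nu=\lfloor S/(7K)\rfloor,\qquad v=\lfloor(\nu/H)^{1/5}/5\rfloor,\qquad w=16v^2.$$
For small $c$ we have $v\ge1$ and $TH\le v\nu A/32$.

There is one room. It consists of a balanced binary tree with $\nu$ leaves, and a *pool* of $\nu$ further states. Call the $\nu A$ leaf–action pairs *gates*. Choose the following independently and uniformly, shared by all $K$ copies:

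- a gate $z^*$;
- pool states $Y_1,\dots,Y_w$, forming a set $B$;
- for each pool state $y$, a key $\phi(y)\in\{1,\dots,A'\}$ and a sign $\xi(y)$.

The gate $z^*$ leads to $Y_j$ for a fresh uniform index $j$. Every other gate leads to a uniform pool state. Playing $(i,\sigma)$ at a pool state $y$ is a *hit* if $y\in B$ and $i=\phi(y)$. A hit produces the bit $\chi\xi(y)\sigma$, and every other pool play produces a fair coin. An informed agent forces $+1$ by passing through $z^*$.

Stop the process when the agent tries to use $z^*$ for the $(v+1)$th time, counting over all tasks. We bound the probability of stopping or entering $s^\star$, through two changes to the process.

*Hiding the gate.* The first $v$ indices drawn at $z^*$ are distinct except with probability $v^2/(2w)=1/32$. The $Y_j$ are exchangeable. At a cost of $1/32$ in total variation, we may therefore let the $j$th use of $z^*$ lead to $Y_j$.

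*Hiding the bits.* Form a bipartite multigraph on tasks and pool states, with an edge $(t,y)$ for each hit. Suppose a new edge joins two different components. Flipping all signs $\chi_t$ and $\xi(y)$ in one of these components preserves every earlier observation and flips the new bit. So that bit is conditionally fair. Until an edge closes a cycle, the process thus has the same law as one in which all bits are fair. Two parallel edges count as a cycle.

It remains to bound, in this all-fair process, the probabilities of entering $s^\star$, of stopping, and of closing a cycle. The first is at most $1/32$ by (4).

*Stopping.* Every gate now yields independent uniform pool states. If we continue past the stop with fresh uniform states, the transcript is independent of $z^*$. The expected number of uses of $z^*$ is at most $TH/(\nu A)\le v/32$. So the process stops with probability at most $1/32$.

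*Cycles.* Let $\mu$ be the expected number of hits before the stop. At most $v$ hits come through $z^*$. Any other gate leads into $B$ with probability at most $w/\nu$, and the keys are independent of the transcript, $z^*$ and the $Y_j$. Hence
$$\mu\le v+\frac{THw}{\nu A'}\le v+1.5v^3,\qquad\text{so}\qquad1+\mu\le4v^3.$$

To close a cycle through a gate other than $z^*$, a task that already has a hit must land in $B$ again. The expected number of gate uses after a hit in the same task is at most $H\mu$. So this event has probability at most $H\mu w/\nu$.

Now consider the $j$th use of $z^*$. Let $Z_j$ be the set of pool states seen before this use, either in the current task or in a task that has had a hit at some $Y_i$ with $i\ne j$. Put $Z_j=\emptyset$ if the use never occurs.

Suppose this use closes a cycle. The cycle contains an earlier edge at $Y_j$. That edge belongs either to the current task or to a task with an edge to another state of $B$. In both cases $Y_j\in Z_j$. But $Z_j$ is independent of $Y_j$, and $\mathbb E|Z_j|\le H(1+\mu)$. So this event has probability at most $H(1+\mu)/\nu$.

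Altogether, a cycle closes with probability at most
$$\frac{(w+v)(1+\mu)H}{\nu}\le\frac{68v^5H}\nu\le\frac{68}{3125}<\frac1{32}.$$
The four contributions sum to at most $1/8$, and Lemma 8 applies. □

## 6 RELATED WORK

The setting, the assumptions and the two-phase design are those of Brunskill and Li [2013]. Later clustering methods also need tasks longer than $SA$ when no distinguishing pairs are known in advance [Hallak et al., 2015, Nguyen and Mehta, 2023]. Nguyen and Mehta prove lower bounds for sets of $\Theta(SA)$ models, where identification is expensive even when the set is known. In our examples there are two models, and an agent who knew them would identify each task in $O(\log S)$ steps.

The closest lower bounds concern latent MDPs. Kwon et al. [2021a] show that $\Omega((SA/C)^C)$ episodes can be necessary. Kwon et al. [2021b] obtain $\Omega(S^2A^2)$ for two reward models. The idea that a mixture is revealed only by several informative observations in one episode comes from their work, and Section 5.2 builds on it. Those bounds impose no diameter condition. Theorem 2 holds under Assumptions 1–4, for tasks polynomially longer than the diameter and nearly as long as $S$.

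Guarantees for short trajectories are known under stronger conditions. These include separation at every pair or along suitable policies [Kwon et al., 2021a, Chen et al., 2024], and a mixing behavior policy that visits a distinguishing pair often [Kausik et al., 2023]. Theorem 1 must discover both the distinguishing pairs and the routes to them.

Several tools are borrowed. Phase two is a variant of the pairwise elimination of Chen et al. [2022], studied further by Mutti and Tamar [2024]. Growing a set of distinguishing tests follows Angluin [1987]. Raising the heights of unproductive states comes from real-time search [Korf, 1990], and the batch tests resemble Delayed Q-learning. The potential argument in Lemma 4 adapts that of Auer et al. [2002]. To our knowledge, the way Lemma 5 combines these tools to cover the state space without task labels is new, as is the example of Section 5.3.

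## 7 CONCLUSIONS

Under the assumptions of Brunskill and Li, the task length needed for linear burn-in is $S$, up to the factors collected in $\kappa$.

Three questions remain. We have not determined the exact burn-in below the threshold, and we do not expect the exponent $1/5$ to be optimal. For MDPs with a bounded number of next states, our results place the threshold between $\min\{S,(SA)^{1/3}\}$ and $S$, and these agree only when $A\ge S^2$. Finally, our polynomial $\kappa$ is large, and the best dependence on $C$, $D$ and the accuracy is open.

## A PROBABILISTIC FACTS

**Fact 1.** *For $\iota\ge1$, the empirical estimate from $n$ independent plays of a pair satisfies $\|\hat\theta-\theta\|\le3\sqrt{\iota/n}$ with probability at least $1-e^{-\iota}$.*

Each observation vector has squared norm at most 2, so the expected error is at most $\sqrt{2/n}$. Changing one observation changes the error by at most $\sqrt3/n$. McDiarmid's inequality gives the claim.

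**Fact 2.** *Let $X_i\in[0,1]$ be a finite adapted sequence with conditional means $\mu_i$. Then $\sum_iX_i\ge\frac12\sum_i\mu_i-\iota$ with probability at least $1-e^{-\iota}$.*

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_i(\mu_i/2-X_i))$ is a supermartingale. Apply Markov's inequality.

**Fact 3.** *The number $R$ of strict records in $h$ i.i.d. real variables satisfies $\mathbb E\,2^R\le h+1$.*

Breaking ties at random can only add records. The record indicators are then independent with means $1/i$, and $\prod_{i\le h}(1+1/i)=h+1$.
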